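# Ancestors, descendants and exact minimax risk on the Triebel scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

Johnstone (1994) evaluated the asymptotic minimax risk over Triebel balls $f^\sigma_{p,q}$ for 'local' estimators, which estimate each wavelet coefficient from its own observation and those of its ancestors. We ask what is gained by consulting the ancestors, and what is lost by consulting nothing else.

In dimension one, for finite $p\ne q$ and $\sigma>\max(0,1/p-1/2,1/q-1/2)$, both the gain and the loss are positive fractions of the risk.

For $p<2$ and any dimension $d$, we find exact constants in two regimes: for finitely many levels at the critical smoothness $\sigma=d(1/p-1/2)$, in the sparse limit; and in the small noise limit as $\sigma$ decreases to the critical value. In both, one variational formula gives the risk for every self-similar rule specifying which observations may be consulted. There, using only descendants loses nothing, while using only ancestors loses nothing if and only if $q\le2$. For $p\le q\le 2$, the best estimator that treats subbands separately loses the factor $\{(2^{dq/p}-1)/(2^d-1)\}^{p/q}$. All constants refer to the standard sequence norm.

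**Key Words.** Minimax Bayes estimation. Triebel and Sobolev balls. Local estimators. Tree thresholding. Least favorable priors. Weak $\ell_p$. Sharp embedding constants.

## 1 Introduction

A large wavelet coefficient is often accompanied by others at the same place and nearby scales. Many denoising methods exploit this. Some consult the parent of a coefficient (Şendur and Selesnick, 2002), some its descendants (Autin, 2008; Autin, Freyermuth and von Sachs, 2011), and some the whole tree (Crouse, Nowak and Baraniuk, 1998).

Minimax theory over Besov balls assigns no value to such devices. Co-ordinatewise rules are asymptotically minimax when $p\le q$ (Donoho and Johnstone, 1998), and level-by-level empirical Bayes rules attain the exact risk adaptively (Zhang, 2005). The theoretical arguments for pooling coefficients have concerned adaptation to unknown smoothness (Cai, 1999, 2008) or maxisets (Autin, 2008).

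Triebel norms, which include the Sobolev norms, do couple the scales at each location. Donoho and Johnstone (1998) determined the minimax risk over Triebel balls up to constants. Johnstone (1994, Section 5.2) obtained exact asymptotics for the class of local estimators, in terms of an infinite-dimensional Bayes problem. He did not evaluate the resulting constant, and compared it with the unrestricted risk only through the obvious inequality.

We make the comparison in three steps. Section 3 shows that, in dimension one and for sufficient smoothness, the local risk lies strictly between the unrestricted and co-ordinatewise risks whenever $p\neq q$ are finite. Section 4 takes $p<2$ and smoothness at or just above the critical value. It expresses the exact risk of a general class of estimators through a deterministic extremal problem on the dyadic tree. Section 5 solves that problem for the main classes.

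The critical case is of interest in its own right. For images with $p=1$ it is $\sigma=1$, the smoothness of bounded variation. On the corresponding ball with $q=2$, in the sparse limit, the best subband-by-subband estimator has $\sqrt5$ times the minimax risk, and local estimators recover all of this loss. With $q=\infty$, the unrestricted, local and co-ordinatewise risks are in the proportions $2:\sqrt5:5$.

Proofs are given in Section 6.

## 2 Triebel balls and classes of estimators

Put $B=2^d$ and $m=B-1$. An index is a pair $\lambda=(I,e)$, where $I\subset[0,1)^d$ is a dyadic cube and $e\in\{1,\dots,m\}$ is an orientation. Its level $j=j(\lambda)\geq0$ is defined by $|I|=B^{-j}$. We observe
$$y_\lambda=\theta_\lambda+\varepsilon z_\lambda,\qquad z_\lambda\ \text{i.i.d. }N(0,1).$$
With $\beta=\sigma/d+1/2$, the Triebel ball is $\Phi^\sigma_{p,q}(C)=\{\theta:\|\theta\|\le C\}$, where
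$$\|\theta\|^p=\int\Big(\sum_\lambda\big(|I|^{-\beta}|\theta_\lambda|\big)^q\,1_I(t)\Big)^{p/q}dt. \tag{1}$$
The usual modification is made for $q=\infty$. Exact constants depend on the choice among equivalent norms, and we always use (1).

A *system* $F$ assigns to each $\lambda$ a set of indices $F(\lambda)$ containing $\lambda$. For a dyadic cube $Q$, let $T_Q$ be the dilation and shift that takes $[0,1)^d$ onto $Q$. It acts on indices, preserving orientation, and hence on sequences. We require systems to be self-similar:
$$\mu\in F(\lambda)\iff T_Q\mu\in F(T_Q\lambda).$$
An *$F$-estimator* is one for which each $\hat\theta_\lambda$ depends only on $y_{F(\lambda)}=(y_\mu:\mu\in F(\lambda))$. The minimax risk of this class is
$$R_F(\Theta,\varepsilon)=\inf_{F\text{-estimators}}\ \sup_{\theta\in\Theta}E\|\hat\theta-\theta\|_2^2 .$$
Our examples are as follows.

| System | Indices in $F(I,e)$ |
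|---|---|
| coord | $(I,e)$ alone |
| band | those of the same level and orientation |
| level | those of the same level |
| anc$(k)$ | those whose cube is $I$ or one of its $k$ nearest ancestors |
| anc | those whose cube contains $I$ |
| desc | those whose cube is contained in $I$ |
| all | every index |

For $d=1$, 'anc' is Johnstone's local class and 'band' coincides with 'level'. The latter contains the estimators of Cai (1999) and Zhang (2005).

## 3 Fixed smoothness

For $p=q$ the ball is a Besov ball, and the co-ordinatewise, local and unrestricted risks are asymptotically equal. This case is exceptional.

**Theorem 1** *Let $d=1$, $0<p,q<\infty$, $p\ne q$ and $\sigma>\max(0,1/p-1/2,1/q-1/2)$. Then over $\Phi^\sigma_{p,q}(C)$,*
$$\liminf_{\varepsilon\to0}\frac{R_{\rm anc}}{R_{\rm all}}>1,\qquad \liminf_{\varepsilon\to0}\frac{R_{\rm coord}}{R_{\rm anc}}>1 .$$

The idea is that a Bayes rule in Gaussian noise is a gradient, so its Jacobian is symmetric. The Jacobian of a local rule is triangular. A rule with both properties acts co-ordinatewise, and its prior has independent co-ordinates. Such a prior cannot be least favorable, because a little dependence changes the mean of (1) to first order and the Bayes risk only to second order.

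This argument gives no size for the two gaps. We turn to a regime in which they can be computed.

## 4 Critical and nearly critical smoothness

Let $0<p<2$ and $0<q\le\infty$. Write $N(u)$ for the right side of (1) at the critical value $\beta=1/p$:
$$N(u)=\int\Big(\sum_\lambda\big(|I|^{-1/p}|u_\lambda|\big)^q\,1_I(t)\Big)^{p/q}dt .$$
The functional $N$ is monotone in each $|u_\lambda|$, invariant under each $T_Q$, and additive over sequences carried by disjoint cubes.

Call a finitely supported sequence $u$ *hidden from $F$* if
$$\|u_{F(\lambda)}\|_2\le1\quad\text{whenever }u_\lambda\ne0 .$$
Think of $u$ as measured in units of the detection threshold. The condition says that no non-zero coefficient can see enough of the signal to detect it. Define
$$K_F=\sup\big\{\|u\|_2^2/N(u):\ u\neq0\text{ hidden from }F\big\}. \tag{2}$$
This constant is nonincreasing in $F$. A single spike and Lemma 1 below show that $1\le K_F\le 2B/(2-p)$.

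### 4.1 Critical balls in $\mathbb R^n$

Retain only the $n=B^J-1$ indices of levels $j<J$, and put
$$\Theta_n=\{\theta\in\mathbb R^n:N(\theta)\le r_n^p\},\qquad \eta_n=n^{-1/p}r_n/\varepsilon_n .$$
For $q=p$ this is the strong $\ell_p$ ball. For $q>p$ it lies between that ball and a fixed multiple of the weak $\ell_p$ ball.

**Theorem 2** *Let $0<p<2$ and $0<q\le\infty$. Suppose that $\eta_n\to0$ and $(\varepsilon_n/r_n)^2\log\eta_n^{-p}\to0$. Then for every system $F$,*
$$R_F(\Theta_n,\varepsilon_n)\sim K_F\,n\varepsilon_n^2\,\eta_n^p\,(2\log\eta_n^{-p})^{1-p/2}.$$

The same formula holds with constant $1$ for strong $\ell_p$ balls (Donoho and Johnstone, 1994). Under a slightly stronger condition, it holds with constant $2/(2-p)$ for weak $\ell_p$ balls (Johnstone, 1994). In those cases co-ordinatewise thresholding is asymptotically minimax, so the constant does not depend on $F$.

In the regression calibration $r_n=r$, $\varepsilon_n=n^{-1/2}$, Theorem 2 reads
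$$R_F\sim K_F\,r^p\{(2-p)n^{-1}\log n\}^{1-p/2}.$$

### 4.2 Infinite-dimensional balls

The same constants govern the balls of Section 2 when $\delta=\beta p-1$ is small and positive.

**Theorem 3** *Let $0<p<2$ and $0<q\le\infty$, and let $F$ be a system. Denote by $\gamma_F^-(\sigma)$ and $\gamma_F^+(\sigma)$ the lower and upper limits, as $\varepsilon\to0$, of*
$$R_F(\Phi^\sigma_{p,q}(C),\varepsilon)\big/\big(C^{1/\beta}\varepsilon^{2-1/\beta}\big).$$
*Then, as $\sigma\downarrow d(1/p-1/2)$,*
$$\gamma_F^-(\sigma)\sim\gamma_F^+(\sigma)\sim K_F\Big(\frac{2-p}{e\,\delta}\Big)^{1-p/2}.$$

For $d=1$ and $F=\mathrm{anc}$, this gives the leading behavior of the periodic constant $\gamma_L$ in Johnstone (1994, equation (26)).

## 5 The constants

**Theorem 4** *Let $0<p<2$ and $0<q\le\infty$.*

*(a) For every $q$,*
$$K_{\rm desc}=K_{\rm all}=\sup_{u\ne0}\|u\|_2^p/N(u).$$
*This is the $p$-th power of the norm of the critical embedding of the Triebel space in $\ell_2$.*

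*(b) If $q\le p$, then $K_F=1$ for every $F$.*

*(c) If $p\le q\le2$, put $\psi(x)=(x^{q/p}-1)^{p/q}/(x-1)$. Then*
$$K_{\rm all}=K_{\rm anc}=1,\qquad K_{{\rm anc}(k)}=\psi(B^{k+1}),\qquad K_{\rm level}=\psi(B),$$
$$K_{\rm band}=K_{\rm coord}=\Big(\frac{B^{q/p}-1}{B-1}\Big)^{p/q}.$$

*(d) If $q>2$, then $1<K_{\rm all}<K_{\rm anc}<K_{\rm coord}$.*

*(e) If $q=\infty$, put $M=(1-B^{1-2/p})^{-1}$. Then*
$$K_{\rm all}=(mM)^{p/2},\qquad K_{\rm anc}=m^{p/2}M(1-B^{-2/p})^{1-p/2},\qquad K_{\rm coord}=mM+1 .$$

Some values for $p=1$ follow. A dash marks a value that we have not computed.

| | all, desc | anc | anc(1) | level | band | coord |
|---|---|---|---|---|---|---|
| $d=1,\ q=2$ | $1$ | $1$ | $\sqrt{5/3}$ | $\sqrt3$ | $\sqrt3$ | $\sqrt3$ |
| $d=2,\ q=2$ | $1$ | $1$ | $\sqrt{17/15}$ | $\sqrt{5/3}$ | $\sqrt5$ | $\sqrt5$ |
| $d=1,\ q=\infty$ | $\sqrt2$ | $\sqrt3$ | – | – | – | $3$ |
| $d=2,\ q=\infty$ | $2$ | $\sqrt5$ | – | – | – | $5$ |

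**Remarks.** These concern the regimes of Theorems 2 and 3.

1. The direction in which strength is borrowed matters. Descendants always suffice. Ancestors improve on co-ordinatewise rules exactly when $q>p$, and they suffice exactly when $q\le2$. The Sobolev scale $q=2$ is the boundary case.

2. For $p<q\le2$, the Triebel ball is no harder than the Besov ball $q=p$ inside it. Yet pooling within subbands gains nothing over co-ordinatewise rules. The resulting loss grows like $2^{d(1-p/q)}$ with the dimension.

3. Nearly least favorable priors scatter rare independent copies of a nearly extremal $u$. Against unrestricted estimators with $q\le2$, this $u$ is a single spike, as in the Besov case. Against subband estimators with $p<q\le 2$, it is a long chain of equal coefficients on nested cubes, resembling a point singularity. Against unrestricted estimators with $q=\infty$, it is a burst $u_\lambda\propto|I|^{1/p}$ that fills many levels below one cube.

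4. We have no closed form for $K_{\rm all}$ when $2<q<\infty$, and no rate of convergence in Theorem 3.

## 6 Proofs and Details

By rescaling we take $\varepsilon=1$ throughout, so that the radii become $C/\varepsilon$ and $r_n/\varepsilon_n$. In Sections 6.1–6.5, $0<p<2$.

### 6.1 Two lemmas on the norm

Let $(\omega_j)$ be positive and nondecreasing. Write $\omega_\lambda=\omega_{j(\lambda)}$ and $N_\omega(u)=N((\omega_\lambda^{1/p}u_\lambda))$. The first lemma uses a counting argument familiar from nonlinear approximation (Temlyakov, 1998; Cohen, DeVore and Hochmuth, 2000).

**Lemma 1** *For $s>0$,*
$$\sum_{|u_\lambda|\ge s}\omega_\lambda\le Bs^{-p}N_\omega(u),\qquad \sum_\lambda\omega_\lambda\min(u_\lambda^2,s^2)\le\frac{2B}{2-p}\,s^{2-p}N_\omega(u).$$

*Proof.* Let $S$ be a finite set of indices with $|u_\lambda|\ge s$. Then
$$\sum_S\omega_\lambda=\int\sum_S\omega_\lambda|I|^{-1}1_I(t)\,dt .$$
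At each $t$, the sum is at most $m\sum_{i\ge0}B^{-i}=B$ times its largest term. That term is at most $s^{-p}$ times the integrand of $N_\omega(u)$. This proves the first bound. The second follows by integrating the first, since $\min(u^2,s^2)=\int_0^s2x\,1\{|u|\ge x\}\,dx$. ∎

Fix an integer $D$ and an offset $i\in\{0,\dots,D-1\}$. Cut the levels under consideration into *slabs*, making a cut just before each level congruent to $i$ modulo $D$. Split each slab into *blocks*, one below each cube of its coarsest level. Let $\mathcal P_i$ be the resulting partition. Every block has fewer than $B^D$ indices.

**Lemma 2** *Let $0<a<1$. Suppose that $w$ is finitely supported and that its non-zero entries satisfy $a\le|w_\lambda|\le2$. Then, with $c=c(p,q,d)$,*
$$\frac1D\sum_{i=0}^{D-1}\sum_{P\in\mathcal P_i}N_\omega(w_P)\le\Big(1+\frac{c}{a^pD}\Big)N_\omega(w).$$

*Proof.* By additivity over disjoint cubes, the inner sum equals the sum of $N_\omega$ over the slabs. We compare integrands at a point $t$.

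Let $j$ be the finest level at which a cube containing $t$ carries a non-zero entry. If there is none, both integrands vanish. Otherwise the integrand $W(t)$ of $N_\omega(w)$ is at least $a^p\omega_jB^j$.

The slab containing level $j$ contributes at most $W(t)$, and finer slabs contribute nothing. Coarser slabs involve only levels below $j-k$, where $k\in\{0,\dots,D-1\}$ is the residue of $j-i$. Summing geometric series, they contribute at most $c\,\omega_jB^{j-k}$. As $i$ varies, $k$ takes each value once. Averaging gives the result. ∎

### 6.2 Upper bound

The estimator is a form of block thresholding (Hall, Kerkyacharian and Picard, 1998). For $F=\mathrm{desc}$ it is close to the vertical block rules of Autin, Freyermuth and von Sachs (2011).

**Proposition 1** *For each $\zeta\in(0,1)$ there exist $\tau_*<\infty$ and $\rho>1$ with the following property. Consider any finite or infinite range of consecutive levels, with thresholds satisfying $\tau_*\le\tau_j\le\tau_{j+1}\le\rho\tau_j$. Then some $F$-estimator, using only these levels, satisfies for all $\theta$*
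$$\sum_\lambda E(\hat\theta_\lambda-\theta_\lambda)^2\le(1+\zeta)K_F\,N\big((\tau_\lambda^{(2-p)/p}\theta_\lambda)\big)+\sum_\lambda e^{-(1-\zeta)\tau_\lambda^2/2}. \tag{3}$$
*Here $\tau_\lambda=\tau_{j(\lambda)}$, and all indices are restricted to the given levels.*

*Proof.* We choose in turn a small $a$ with $(1-a)^2>1-\zeta$, a large $D$, the ratio $\rho=(1+a)^{1/D}$, and a large $\tau_*$.

Put $u_\lambda=\theta_\lambda/\tau_\lambda$ and $\omega_j=\tau_j^2$. The value of $N$ appearing in (3) is then $N_\omega(u)$, which we may suppose finite.

For an offset $i$, let $G=G(\lambda)$ be the intersection of $F(\lambda)$ with the block of $\mathcal P_i$ containing $\lambda$. Set
$$\hat\theta^{\,i}_\lambda=y_\lambda\,1\{\|y_G\|_2>\tau_\lambda\},\qquad \hat\theta=D^{-1}\sum_i\hat\theta^{\,i}.$$
This is an $F$-estimator. By convexity it suffices to bound the average risk of the $\hat\theta^{\,i}$. We have
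$$E(\hat\theta_\lambda^{\,i}-\theta_\lambda)^2=\theta_\lambda^2\,P(\|y_G\|_2\le\tau_\lambda)+E\,z_\lambda^2\,1\{\|y_G\|_2>\tau_\lambda\}. \tag{4}$$

*Noise and detected signal.* Call $\lambda$ *exposed* if $\|\theta_G\|_2>a\tau_\lambda$. If $\lambda$ is not exposed, then for large $\tau_*$ the second term of (4) is at most
$$E\|z_G\|_2^2\,1\{\|z_G\|_2>(1-a)\tau_\lambda\}\le e^{-(1-\zeta)\tau_\lambda^2/2}.$$

The block of an exposed index contains some $\mu$ with $|u_\mu|\ge aB^{-D/2}/2$. By Lemma 1, there are at most $c(a,D)\tau_*^{-2}N_\omega(u)$ exposed indices. For each of them the second term of (4) is at most $1$.

If $\|\theta_G\|_2>(1+a)\tau_\lambda$, then $\lambda$ is exposed, and Chebyshev's inequality bounds the first term of (4) by
$$\|\theta_G\|_2^2\;P\Big(\|z_G\|_2\ge\frac a{1+a}\|\theta_G\|_2\Big)\le\frac{4B^D}{a^2}.$$
All the terms considered so far therefore total at most the last sum in (3) plus $c'(a,D)\tau_*^{-2}N_\omega(u)$.

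*Undetected signal.* It remains to bound the sum of $\theta_\lambda^2$ over
$$U=\{\lambda:\|\theta_{G(\lambda)}\|_2\le(1+a)\tau_\lambda\}.$$
By Lemma 1, the indices with $|u_\lambda|<a$ contribute at most $c\,a^{2-p}N_\omega(u)$. Let $U'$ be the rest of $U$.

On $U'$, the sequence $u$ agrees with $w=u\,1\{a\le|u|\le2\}$. The sequence $w$ does not depend on $i$, and it has finite support by Lemma 1.

Let $P$ be a block and $\bar\tau$ its largest threshold. The definition of $U$ shows that $\theta_{U'\cap P}/((1+a)\bar\tau)$ is hidden from $F$. Since $\bar\tau\le(1+a)\tau_\lambda$ on $P$, definition (2) gives
$$\|\theta_{U'\cap P}\|_2^2\le K_F\{(1+a)\bar\tau\}^{2-p}N(\theta_{U'\cap P})\le K_F(1+a)^4N_\omega(w_P).$$
Sum over blocks, average over offsets and apply Lemma 2. The total coefficient of $N_\omega(u)$ is at most
$$K_F(1+a)^4\big(1+c\,a^{-p}D^{-1}\big)+c\,a^{2-p}+c'(a,D)\tau_*^{-2}.$$
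With the stated order of choices, this can be made at most $(1+\zeta)K_F$. ∎

### 6.3 Lower bound

We use the sparse two-point priors of Donoho and Johnstone (1994), with a cluster in place of a single spike.

**Proposition 2** *For each $\zeta\in(0,1)$ there exists $k_0$ with the following property. Let $u$ be hidden from $F$, and suppose that*
$$k\ge k_0,\qquad B^h/k\ge k_0,\qquad \tau^2\le2(1-\zeta)\log(B^h/k).$$
*Suppose that $\Theta$ contains every sum of at most $k$ sequences $\tau T_Qu$, taken over distinct cubes $Q$ of level $h$. Then*
$$R_F(\Theta,1)\ge(1-\zeta)^3k\,\tau^2\|u\|_2^2 .$$

*Proof.* Let $\theta=\sum_QX_Q\,\tau T_Qu$, where the $X_Q$ are independent Bernoulli variables with mean $\alpha=(1-\zeta)kB^{-h}$. The event
$$E_Q=\Big\{\sum_{Q'\ne Q}X_{Q'}\le k-1\Big\}$$
implies $\theta\in\Theta$. By Chebyshev's inequality, its probability is at least $1-\zeta$ when $k_0$ is large. The maximum risk of any estimator is at least
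$$\sum_Q\ \sum_{\lambda:\,u_\lambda\neq0}E\big[(\hat\theta_{T_Q\lambda}-\tau u_\lambda X_Q)^2\,1_{E_Q}\big]. \tag{5}$$

Fix $Q$ and $\lambda$, and condition on the other $X_{Q'}$. By self-similarity, $X_Q$ shifts the data available to $\hat\theta_{T_Q\lambda}$ by a vector of length $s=\tau\|u_{F(\lambda)}\|_2\le\tau$. When $X_Q=1$, the posterior odds in favor of $X_Q=1$ are, for a standard normal $Z$,
$$\frac\alpha{1-\alpha}\,e^{sZ+s^2/2}\le\frac{\alpha^\zeta}{1-\alpha}\exp\big\{|Z|\sqrt{2\log(1/\alpha)}\big\}.$$
The right side tends to zero in probability as $\alpha\to0$. So for large $k_0$, the Bayes risk for estimating $X_Q$ is at least $(1-\zeta)\alpha$. Each term of (5) is then at least $(1-\zeta)^2\alpha\tau^2u_\lambda^2$, and summing finishes the proof. ∎

### 6.4 Proofs of Theorems 2 and 3

Fix $\zeta\in(0,1/2)$. Fix also a non-zero $u$ hidden from $F$, supported on levels less than some $L$. In both proofs we finally let $\zeta\to0$ and take the supremum over $u$.

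*Theorem 2.* Apply Proposition 1 with the constant threshold $\tau^2=2(1-\zeta)^{-1}\log\eta_n^{-p}$. Since $N(\theta)\le n\eta_n^p$, the risk is at most
$$n\eta_n^p\{(1+\zeta)K_F\tau^{2-p}+1\}.$$
This gives the upper bound, because $\tau\to\infty$.

For the lower bound take
$$h=J-L,\qquad\tau^2=2(1-\zeta)\log\eta_n^{-p},\qquad k=\frac{n\eta_n^p}{\tau^pN(u)}.$$
The hypotheses give $k\to\infty$, and $B^h/k\ge\eta_n^{-p}$ for large $n$. By the invariance and additivity of $N$, Proposition 2 applies. It yields the bound
$$(1-\zeta)^3n\eta_n^p\,\tau^{2-p}\,\|u\|_2^2/N(u).\qquad∎$$

*Theorem 3.* Put $n=(C/\varepsilon)^{1/\beta}$ and $t^2=(2-p)/\delta$. In noise units the ball is
$$N\big((B^{j(\lambda)\delta/p}\theta_\lambda)\big)\le n^{1+\delta},$$
and we must evaluate $R_F/n$.

For the upper bound, estimate $\theta_\lambda$ by $y_\lambda$ on the levels with $B^j<n$. This costs at most $Bn$. On the remaining levels use
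$$\tau_j^2=\frac{At^2}{e}\Big(\frac{B^j}n\Big)^{2/t^2},\qquad A=\frac1{1-2\zeta}.$$
These thresholds meet the conditions of Proposition 1 once $\delta$ is small. Since
$$\tau_j^{2-p}=(At^2/e)^{1-p/2}(B^j/n)^\delta,$$
the first term of (3) is at most $(1+\zeta)K_F(At^2/e)^{1-p/2}n$.

The inequality $x/e\ge\log x$ gives $\tau_j^2\ge2A\log(B^j/n)$. Since $A(1-\zeta)>1$, the second term of (3) is at most
$$m\sum_{j:\,B^j\ge n}B^j(B^j/n)^{-A(1-\zeta)}\le c(\zeta)\,n .$$
Thus $\gamma_F^+\le(1+\zeta)K_F(At^2/e)^{1-p/2}+B+c(\zeta)$. The first term dominates as $\delta\to0$.

For the lower bound, choose $h$ with $ne^{t^2/2}\le B^h<Bne^{t^2/2}$, and put
$$\tau^2=(1-\zeta)t^2,\qquad k=\frac{n^{1+\delta}}{B^{(h+L)\delta}\,\tau^pN(u)}.$$
The ball contains the sums required by Proposition 2. For small $\delta$,
$$B^{-(L+1)\delta}\,\frac{e^{-(1-p/2)}\,n}{\tau^pN(u)}\le k\le n .$$
Hence $B^h/k\ge e^{t^2/2}$, and $k\to\infty$ as $\varepsilon\to0$. Proposition 2 gives
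$$\gamma_F^-\ge(1-\zeta)^3B^{-(L+1)\delta}\,(\tau^2/e)^{1-p/2}\,\|u\|_2^2/N(u).\qquad∎$$

### 6.5 Proof of Theorem 4

*Part (a).* The formula for $K_{\rm all}$ follows by homogeneity. Now let $u$ be hidden from 'desc'. The maximal cubes carrying non-zero entries are disjoint, and the part of $u$ inside each has $\ell_2$ norm at most $1$. Both $\|u\|_2^2$ and $N(u)$ are additive over these parts. So $K_{\rm desc}\le K_{\rm all}$, and the reverse inequality holds by monotonicity.

*Part (b).* If $q\le p$ and all $|u_\lambda|\le1$, then $N(u)\ge\sum|u_\lambda|^p\ge\|u\|_2^2$.

*Reduction to a branch.* For a point $t$, let $\xi_j\in\mathbb R^m$ be the vector of entries of $u$ on the level $j$ cube containing $t$. Then $\|u\|_2^2$ and $N(u)$ are the integrals over $t$ of the numerator and denominator of
$$\frac{\sum_jB^j\|\xi_j\|_2^2}{\big(\sum_jB^{jq/p}\|\xi_j\|_q^q\big)^{p/q}}. \tag{6}$$
Write $x_j=\|\xi_j\|_2^2$. For three of our systems, being hidden is a condition on each branch separately:

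- for coord, $\|\xi_j\|_\infty\le1$ for all $j$;
- for anc$(k)$, every $k+1$ consecutive $x_j$ have sum at most $1$;
- for anc, $\sum_jx_j\le1$.

For the last two, apply the definition at the finest non-zero level in the sum.

Conversely, any such finitely supported $(\xi_j)$ gives a hidden $u$ when $\xi_j$ is placed on every cube of level $j$. So for these systems $K_F$ is the supremum of (6) under the branch condition. The ratio (6) is invariant under shifts of $j$, so we may let $j$ range over $\mathbb Z$.

*Part (c).* Put $r=q/p\ge1$. We first show that if $x>1$ and $0\le w_{i+1}\le w_i/x$ for all $i$, then
$$\sum_iw_i\le\psi(x)\Big(\sum_iw_i^r\Big)^{1/r}. \tag{7}$$
Let $S_i=\sum_{l\ge i}w_l$, so that $S_{i+1}\le w_i/(x-1)$. Since $(w+S)^r-S^r$ is nondecreasing in $S$,
$$S_i^r-S_{i+1}^r\le w_i^r\,\frac{x^r-1}{(x-1)^r}.$$
Summing over $i$ gives (7). Equality is approached by long geometric sequences with ratio $1/x$.

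For anc$(k)$, we have $\|\xi_j\|_q\ge\|\xi_j\|_2$. It is therefore enough to show that
$$\sum_jB^jx_j-\psi(B^{k+1})\Big(\sum_jB^{jr}x_j^{q/2}\Big)^{1/r}\le0$$
under the branch condition, on any finite range of $j$. The left side is convex in $(x_j)$, because $p\le q\le2$.

The constraint matrix has consecutive ones in each row, so it is totally unimodular. The vertices of the constraint polytope are therefore $0$–$1$ vectors, whose ones are at least $k+1$ apart. At a vertex, the required inequality is (7) with $x=B^{k+1}$. Placing a co-ordinate unit vector at every $(k+1)$-th level shows that the constant is sharp. Letting $k\to\infty$ gives $K_{\rm anc}=K_{\rm all}=1$.

For coord, we have $\|\xi_j\|_q^q\ge x_j$ and $0\le x_j\le m$. The same convexity argument on this box reduces the problem to $x_j\in\{0,m\}$. Then (7) gives $K_{\rm coord}\le m^{1-p/q}\psi(B)$, which is the stated value.

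By monotonicity, $K_{\rm band}\le K_{\rm coord}$ and $K_{\rm level}\le K_{{\rm anc}(0)}=\psi(B)$. For the matching lower bounds, take nested cubes $I_0\supset\dots\supset I_L$ of consecutive levels. Set $u=1$ on $m_0$ orientations of each. This $u$ is hidden from 'band' when $m_0=m$, and from 'level' when $m_0=1$. Integrating over the sets $I_j\setminus I_{j+1}$ gives, as $L\to\infty$,
$$\|u\|_2^2\sim m_0L,\qquad N(u)\sim L\,m_0^{p/q}\,\frac{1-B^{-1}}{(1-B^{-r})^{1/r}}=\frac{L\,m_0^{p/q}}{\psi(B)}.$$
This proves (c).

*Part (e).* Let $W(t)=\sup_\lambda|u_\lambda|^p|I|^{-1}1_I(t)$, so that $N(u)=\int W$. We have
$$|u_\lambda|^p\le\int_0^\infty|I|\,1\{I\subset\{W>s\}\}\,ds .$$
Apply Minkowski's inequality in $\ell_{2/p}$, and then split $\{W>s\}$ into maximal dyadic cubes. This gives
$$\|u\|_2^p\le\int_0^\infty\Big(m\sum_{I\subset\{W>s\}}|I|^{2/p}\Big)^{p/2}ds\le(mM)^{p/2}\int_0^\infty|\{W>s\}|\,ds=(mM)^{p/2}N(u).$$
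Truncations of $u_\lambda=|I|^{1/p}$ approach equality. This gives $K_{\rm all}$.

For anc, homogeneity shows that $K_{\rm anc}$ is the least $K$ such that
$$\sum_jB^jx_j\le K\Big(\sum_jx_j\Big)^{1-p/2}\qquad\text{whenever }0\le x_j\le mB^{-2j/p}.$$
For given $\sum x_j$, the left side is largest when $x_j$ is maximal for $j>j_0$ and zero for $j<j_0$, for some $j_0$. The left side minus the right side is convex in the remaining variable $x_{j_0}$. So only its two extreme values need to be checked. Both give $K=m^{p/2}M(1-B^{-2/p})^{1-p/2}$, and truncations approach equality.

For coord, let $W$ now denote the denominator of (6). The numerator is at most
$$m\sum_{j\in\mathbb Z}B^j\min\{1,(WB^{-j})^{2/p}\},$$
and truncations approach this bound. Its ratio to $W$ is unchanged when $W$ is multiplied by $B$. For $1\le W\le B$, the ratio equals
$$B/W+m(M-1)W^{2/p-1}.$$
This is convex in $\log W$, so its maximum is the common endpoint value $mM+1$.

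*Part (d).* For $q=\infty$, the inequalities follow from (e) and $M(1-B^{-2/p})>1$. Let $2<q<\infty$.

We use the following perturbation. Suppose that $|u_{(I,e)}|\ge c>0$, and let $I'$ be a child of $I$. Replace $u_{(I',e)}$ by $x>0$. By concavity of the power $p/q$, this increases $N(u)$ by at most
$$(p/q)\,c^{p-q}B^{q/p-1}x^q. \tag{8}$$
Apply this to a single unit spike, with $x$ small. The squared $\ell_2$ norm increases by $x^2$, and $q>2$, so $K_{\rm all}>1$.

Suppose that $K_{\rm anc}=K_{\rm all}=K$. Take a sequence of $u$ with $\|u\|_2=1$ and $N(u)\to1/K$. Let $s\le 1$ be the largest $\ell_2$ norm of $u$ along a branch. Then $u/s$ is hidden from 'anc', so $s^{p-2}/N(u)\le K$. Hence $s\to1$.

By Lemma 1, some entry $u_{(I,e)}$ is bounded away from zero. At least one child $I'$ of $I$ lies off the maximizing branch, and for it $u_{(I',e)}\to0$. Replacing this entry by $x$ and using (8), we obtain in the limit
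$$(1+x^2)^{p/2}\le1+c'x^q .$$
This is false for small $x$. Hence $K_{\rm all}<K_{\rm anc}$.

Finally suppose that $K_{\rm anc}=K_{\rm coord}$. Take a maximizing sequence of $u$ for 'anc', each identical on all branches. Put $s=\max|u_\lambda|$. Since $u/s$ is hidden from 'coord', again $s\to1$.

The branch condition now forces all entries outside one subband to tend to zero uniformly. That subband contributes at most $N(u)$ to $\|u\|_2^2$. By Lemma 1, the other entries contribute $o(N(u))$. So $K_{\rm anc}\le1$, a contradiction. ∎

### 6.6 Proof of Theorem 1

Here $d=1$, and the smoothness assumption says that $\beta\min(p,q,2)>1$. Write $C/\varepsilon=b_\varepsilon2^{\beta h}$ with $h$ an integer and $1\le b_\varepsilon<2^\beta$. Suppose that one of the two ratios tends to $1$ along a sequence $\varepsilon\to0$. Passing to a subsequence, we may assume that $b_\varepsilon\to b$.

**1°. The Bayes problem on a branch.** This step follows Johnstone (1994, Section 7.3), with an added compactness argument.

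Let $\xi=(\xi_j)_{j\in\mathbb Z}$ have law $\kappa$, and let $v_j=\xi_j+z_j$ with independent standard normal noise. Define
$$\mathcal C(\kappa)=E\Big(\sum_j2^{j\beta q}|\xi_j|^q\Big)^{p/q},\qquad V_F(\kappa)=\sum_j2^jE\operatorname{Var}(z_j\mid v_{F(j)}).$$
Here $F(j)$ is $\mathbb Z$, $(-\infty,j]$ or $\{j\}$ for all, anc and coord respectively. Since $v_j$ is observed, estimating $z_j$ is equivalent to estimating $\xi_j$. Each $V_F$ is concave in $\kappa$, and $V_{\rm all}\le V_{\rm anc}\le V_{\rm coord}$.

Let $\rho_p(x)$ be the largest univariate Bayes risk subject to $E|\xi|^p\le x^p$. Always $\rho_p\le1$, and $\rho_p(x)\le x^2$ for $p\ge2$. For $p<2$, Donoho and Johnstone (1994) show that $\rho_p(x)\sim x^p(2\log x^{-p})^{1-p/2}$ as $x\to0$. If $\mathcal C(\kappa)\le x^p$, the terms of $V_F(\kappa)$ are therefore dominated by the summable sequence
$$2^j\rho_p(x2^{-j\beta}),\qquad j\in\mathbb Z. \tag{9}$$

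We need two facts.

(A) *For $F=\mathrm{all}$ or $\mathrm{anc}$, there is a law $\kappa$ with $\mathcal C(\kappa)\le b^p$ such that $\limsup2^{-h}R_F\le V_F(\kappa)$ along a further subsequence.*

(B) *For $F=\mathrm{anc}$ or $\mathrm{coord}$, and every $\kappa$ with $\mathcal C(\kappa)\le b^p$, we have $\liminf2^{-h}R_F\ge V_F(\kappa)$.*

To prove (A), clip each co-ordinate of an estimator to the range allowed by the ball. The clipped $F$-estimators form a weak-star compact convex set, on which the risk is convex and lower semicontinuous. By the minimax theorem (Sion, 1958), some prior on the ball has $F$-Bayes risk at least $R_F-1$.

Let $\kappa_h$ be the law of the coefficients along a uniformly chosen branch. Label level $h+j$ by $j$, and put zeros at $j<-h$. Discarding the data off the branch, and the identity of the branch, gives
$$R_F-1\le2^hV_F(\kappa_h),\qquad \mathcal C(\kappa_h)\le b_\varepsilon^p .$$
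The laws $\kappa_h$ are tight on $\mathbb R^{\mathbb Z}$. By Fatou's lemma, any weak limit $\kappa$ has $\mathcal C(\kappa)\le b^p$.

Each $E\operatorname{Var}(z_j\mid v_{F(j)})$ is the infimum of $E(z_j-\varphi(v))^2$ over bounded continuous functions $\varphi$ of finitely many permitted co-ordinates. It is therefore upper semicontinuous in $\kappa$. Together with (9), this proves (A).

To prove (B), we may assume $\mathcal C(\kappa)<b^p$, by mixing in a little mass at zero and using concavity. Fix $L$. Independently below each interval of level $h-L$, generate coefficients down to level $h+L$. Draw each one from the conditional law under $\kappa$ given its ancestors in these levels. Set all other coefficients to zero, and call this prior $\pi$.

Every branch then has the law of $(\xi_{-L},\dots,\xi_L)$. So the $F$-Bayes risk of $\pi$ is at least $2^h$ times the sum of the terms $|j|\le L$ of $V_F(\kappa)$. By the law of large numbers, the ball $\Phi$ has $\pi(\Phi)\to1$.

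Let $\nu=\pi(\cdot\mid\Phi)$. Clip the estimate $E_\nu(z_\lambda\mid y_{F(\lambda)})$ to $[-A,A]$. By orthogonality and Jensen's inequality, this raises its $\nu$-risk by at most $E(|z|-A)_+^2$. Using the clipped estimates under $\pi$ shows that the $F$-Bayes risk of $\pi$ is at most
$$R_F+2^{h+L+1}\big\{E(|z|-A)_+^2+2(1+A^2)\pi(\Phi^c)\big\}.$$
Letting $h$, $A$ and $L$ tend to infinity in that order proves (B).

Now put $\Gamma(x)=\sup\{V_{\rm anc}(\kappa):\mathcal C(\kappa)\le x\}$. If $R_{\rm anc}/R_{\rm all}\to1$, apply (A) with $F=\mathrm{all}$. If $R_{\rm coord}/R_{\rm anc}\to1$, apply it with $F=\mathrm{anc}$. In view of (B), we obtain a law $\kappa$ with
$$\mathcal C(\kappa)\le b^p,\qquad V_{\rm anc}(\kappa)=\Gamma(b^p),$$
and with $V_{\rm all}(\kappa)=V_{\rm anc}(\kappa)$ or $V_{\rm anc}(\kappa)=V_{\rm coord}(\kappa)$ respectively. These equalities must hold term by term. Thus one of the following holds for all $j$:
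$$E(z_j\mid v)=E(z_j\mid v_{\le j}), \tag{10}$$
$$E(z_j\mid v_{\le j})=E(z_j\mid v_j). \tag{11}$$

**2°. Equality forces independence.** Given $v_{<a}$, the vector $(v_a,\dots,v_j)$ has a conditional density $f_{a,j}$. It is a Gaussian convolution, hence positive and smooth. Differentiating under the integral gives the standard identity (Brown, 1971)
$$\partial_i\log f_{a,j}=-E(z_i\mid v_{\le j}),\qquad a\le i\le j. \tag{12}$$

Under (11), the conditional density of $v_j$ given $v_{<j}$ has the same logarithmic derivative as the marginal density. The two densities coincide, so the $v_j$ are independent. In this case let $\mathcal T$ be the trivial $\sigma$-field.

Under (10), identity (12) shows that $f_{a,j+1}/f_{a,j}$ does not depend on $v_a,\dots,v_j$. The conditional law of $v_{j+1}$ given $v_{\le j}$ therefore equals its conditional law given $v_{<a}$, for every $a\le j$. By reverse martingale convergence, it equals the conditional law given $\mathcal T=\bigcap_a\sigma(v_{<a})$.

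In both cases the $v_j$ are independent given $\mathcal T$. Any finite set of noise variables is independent of $(\xi,\mathcal T)$. Dividing conditional characteristic functions by that of the noise shows that the $\xi_j$ are also independent given $\mathcal T$.

Let $\kappa_{\mathcal T}$ be their conditional law, which is a random product measure. By (12) with $a=j$, we have $E(z_j\mid v_{\le j})=E(z_j\mid v_j,\mathcal T)$. Hence
$$V_{\rm anc}(\kappa)=E\,V_{\rm anc}(\kappa_{\mathcal T}),\qquad \mathcal C(\kappa)=E\,\mathcal C(\kappa_{\mathcal T}). \tag{13}$$

The function $\Gamma$ is finite, positive and concave on $(0,\infty)$. Shifting the index gives $\Gamma(2^{\beta p}x)=2\Gamma(x)$, so $\Gamma$ is unbounded. It therefore has a supporting line at $b^p$ with slope $\ell>0$.

It follows that $\kappa$ maximizes $V_{\rm anc}-\ell\,\mathcal C$ over all laws with $\mathcal C<\infty$. By (13), so does almost every $\kappa_{\mathcal T}$. Thus some product law $\mu$ is a maximizer.

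**3°. No product law is a maximizer.** We first show that under $\mu$, the variable $|\xi_j|$ is non-constant for all sufficiently negative $j$.

If $|\xi_j|\equiv a$, the estimator $a\operatorname{sign}(v_j)$ has risk
$$4a^2P(z>a)\le4a\phi(a)\le4\phi(1)<0.97,$$
where $\phi$ is the standard normal density. Replace the law of $\xi_j$ by $N(0,100)$, whose Bayes risk exceeds $0.99$. This raises $V_{\rm anc}$ by at least $0.02\cdot2^j$.

The replacement raises $\mathcal C$ by $O(2^{j\beta\min(p,q)})$ as $j\to-\infty$. For $p<q$ this follows from subadditivity of the power $p/q$, and for $p>q$ from Minkowski's inequality in $L_{p/q}$. The increase is $o(2^j)$, so for very negative $j$ the replacement would contradict maximality.

Now choose $i<j$ such that $|\xi_i|$ and $|\xi_j|$ are both non-constant. Put
$$g_i=1\{|\xi_i|>a_i\}-P(|\xi_i|>a_i),$$
with $a_i$ chosen so that the probability lies in $(0,1)$. Define $g_j$ similarly. For $|s|\le1/2$, let
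$$d\mu_s=(1+s\,g_ig_j)\,d\mu .$$

Then $\mathcal C(\mu_s)=\mathcal C(\mu)+s\Delta$. Splitting according to the two indicators shows that $\Delta$ is a positive multiple of the mean of
$$H(X^++Y^++W)-H(X^++Y^-+W)-H(X^-+Y^++W)+H(X^-+Y^-+W).$$
Here $H(x)=x^{p/q}$. The variables $X^+>X^-$ are independent copies of $2^{i\beta q}|\xi_i|^q$, conditioned on $|\xi_i|>a_i$ and on its complement. The variables $Y^+>Y^-$ are defined likewise at level $j$, and $W$ is the sum over the other levels. Since $p\ne q$, the function $H$ is strictly concave or strictly convex. Hence $\Delta\ne0$.

Only the $j$-th term of $V_{\rm anc}$ depends on $s$. Indeed, every other co-ordinate keeps its marginal law and remains independent of its predecessors. With expectations taken under $\mu$, put
$$G_i=E(g_i\mid v_i),\quad G_j=E(g_j\mid v_j),\quad Z=E(z_j\mid v_j),\quad Z'=E(z_jg_j\mid v_j).$$
By Bayes' formula, the $j$-th Bayes risk under $\mu_s$ is
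$$1-E\,\frac{(Z+sG_iZ')^2}{1+sG_iG_j}.$$
Here $|G_i|,|G_j|\le1$ and $Z,Z'\in L_2$. The coefficient of $s$ vanishes, because $G_i$ has mean zero and is independent of $v_j$. Therefore
$$V_{\rm anc}(\mu_s)-\ell\,\mathcal C(\mu_s)=V_{\rm anc}(\mu)-\ell\,\mathcal C(\mu)-\ell\Delta s+O(s^2).$$
A small $s$ of the appropriate sign contradicts the maximality of $\mu$. This proves Theorem 1. ∎
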